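\documentclass[a4paper]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{ex}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Tu}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title[Sub-Riemannian diffusion in a pinwheel model]{A sharp threshold for sub-Riemannian diffusion in a pinwheel model of the visual cortex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive the three-dimensional sub-Riemannian model of the primary visual cortex as a limit of two-dimensional cortical sheets. The sheet carries Gabor profiles whose orientations are prescribed by a map with hypercolumns of size $\eps$. Activity propagates by iteration of the thresholded and normalized correlation kernel of Montobbio, Sarti and Citti. We let the profiles shrink, with wavelength proportional to the square of their scale, and assume that the kernel has range $L\eps$ with $L\to\infty$. For Gaussian maps obtained from white noise through a smooth, radial, compactly supported filter, we prove a sharp transition at $L=\log(1/\eps)/(2\kappa)$, where $\kappa$ is a persistence exponent of the map. Above this value by any fixed factor, the iterates converge in $L^2$, in probability, to the hypoelliptic heat semigroup of Citti and Sarti. Below it by any fixed factor, they converge to a diffusion in the orientation variable alone. For finite superpositions of plane waves with random phases which have pinwheels, the sub-Riemannian limit holds however slowly $L$ grows. For a single plane wave, which has no pinwheels, it fails whenever $L=O(\log(1/\eps))$.
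\end{abstract}

\maketitle

\section*{Introduction}

Neurons of the primary visual cortex (V1) are tuned to a position and to an orientation in the visual field \cite{HW}. Their horizontal connections run along the axis of the preferred orientation and end on cells with a similar preference \cite{bosking}. Neurogeometry expresses these facts through a contact structure on the three-dimensional space of positions and orientations \cite{petitond}. In the model of Citti and Sarti \cite{cs06} this space is the rototranslation group $\R^2\times S^1$, and activity spreads according to a sub-Riemannian heat equation.

The cortex, however, is a two-dimensional sheet. Each point $x$ carries a single orientation $\Theta(x)$. The other orientations are found by moving across a \emph{hypercolumn}, typically around a singular point of $\Theta$ called a \emph{pinwheel}. Petitot \cite{petitot} proposed to read the three-dimensional model as the limit of a lattice of pinwheels whose mesh tends to zero. This leaves open whether a connectivity living on the sheet does produce the sub-Riemannian diffusion, and how fine the mesh has to be. The second point matters because hypercolumns are few compared with the resolution of a stimulus \cite[Section 6]{cs23}.

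The metric model of Montobbio, Sarti and Citti \cite{msc} makes the question precise. It defines the connectivity from the $L^2$ correlations of the receptive profiles, so that one rule applies both to the full bank of Gabor filters and to the subfamily selected by an orientation map. For the full bank, the induced metric is shown in \cite{msc} to approximate that of \cite{cs06} when the scale $\sigma$ and the wavelength $\lambda$ of the filters vanish with $\sigma^2/\lambda$ fixed. For the subfamily, simulations of the iterated kernel display the patchy pattern of horizontal connections. The relation between the two propagations is not established there.

We determine this relation, in the same scaling, for the thresholded version of the kernel. Let $\eps$ be the scale of the map and $L\eps$ the range of the kernel, and suppose that $L\to\infty$. Our main result (Theorem \ref{main}) concerns maps obtained from white noise through a smooth, radial, compactly supported filter. A straight segment of length $t\eps$ contains no cell tuned to its own direction with probability $e^{-\kappa t+o(t)}$, for some $\kappa\in(0,\infty)$. We prove that the propagation has a sharp transition at
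\[
L_c=\frac{1}{2\kappa}\log\frac1\eps .
\]
If $\liminf L/L_c>1$, the iterated kernel on the sheet converges in $L^2$, in probability, to the Citti--Sarti heat semigroup, with the same coefficients as for the full bank. If $\limsup L/L_c<1$, it converges to a diffusion in orientation alone. In this second case the sheet still fills $\R^2\times S^1$ uniformly in the limit, but horizontal propagation is lost.

The threshold depends on the layout of the map (Theorem \ref{waves}). The simulations of \cite{msc} use finite superpositions of plane waves with random phases. For such maps, provided that they have pinwheels, the condition $L\to\infty$ is enough. For a map made of parallel stripes, no constant multiple of $\log(1/\eps)$ is enough.

The value of $L_c$ has a simple heuristic explanation. Near the threshold the support of the kernel is a needle of width $\sigma^2\ll\eps$, so a cell communicates only with cells on its own axis. A stretch of the axis of length $L\eps$ with no such cell is a \emph{gap} which activity cannot jump. Along a line, gaps are about $\eps e^{\kappa L}$ apart. To get round one, activity must move sideways by about $\eps$, and in a contact geometry this takes a path of length $\sqrt\eps$. The two lengths agree when $L=L_c$. In particular, the full diffusion is recovered while a typical line is still cut many times.

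Convergence of normalized kernels and graph Laplacians is well understood on a fixed Riemannian manifold \cite{coiflaf,bik,gths}. Random walks and mean value operators which sample a whole sub-Riemannian manifold are known to approximate sub-Laplacians \cite{lm,bnr,bjt}. On a fixed surface in a contact manifold, horizontal curves follow the characteristic foliation \cite{bbc}, and so does the canonical diffusion of \cite{bbch}. The limit found here has a different origin, namely the jumps between different folds of a rapidly oscillating surface. Barbieri \cite{barbieri} studies when Gabor profiles sampled on an idealized orientation map form a frame, and Besnier and Sommer \cite{bs} use contact kernels to compute diffusions on sampled surfaces. To our knowledge, no earlier result obtains the sub-Riemannian heat flow from an orientation map. The role of long gaps is familiar from one-dimensional hopping models \cite{cf}, and gaps between zeros of Gaussian processes are studied in \cite{fm}.

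Section \ref{background} fixes the geometry and the kernel. Section \ref{sheet} states the theorems and reduces them to an identity between a flux and a gradient. Section \ref{connectivity} contains the analysis of the gaps and the proofs of the theorems.

\section{Background}\label{background}

\subsection{The rototranslation group}

Let $\G=\R^2\times S^1$, with $S^1=\R/2\pi\mathbb Z$, and set
\[
e_\theta=(\cos\theta,\sin\theta),\quad \tau_\theta=(-\sin\theta,\cos\theta),\quad Y_1=\tau_\theta\cdot\nabla_x,\quad Y_2=\partial_\theta .
\]
We denote by $d$ the Carnot--Carath\'eodory distance for which $Y_1,Y_2$ are orthonormal, and by $B(p,t)$ its open balls. This distance is geodesic and left invariant. The Lebesgue measure, written $dp$ or $|\cdot|$, is left and right invariant. The coordinates of $q=(y,\theta')$ relative to $p=(x,\theta)$ are
\[
s=(y-x)\cdot\tau_\theta,\qquad \alpha=\theta'-\theta\in(-\pi,\pi],\qquad z=(y-x)\cdot e_\theta .
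\]
By the ball-box theorem \cite{nsw}, at small scales
\begin{equation}\label{ballbox}
d(p,q)\asymp |s|+|\alpha|+|z|^{1/2},\qquad |B(p,t)|\asymp t^4 .
\end{equation}
We write $p^t=(x+t\tau_\theta,\theta)$ for the flow of $Y_1$ and call its orbits \emph{lines}. The space of lines carries the measure $d\ell=d\theta\,d(x\cdot e_\theta)$, and $dp=d\ell\,dt$. Flowing both $p$ and $q$ adds $t(\cos\alpha-1)$ to $s$ and $-t\sin\alpha$ to $z$. Hence, at small scales,
\begin{equation}\label{shear}
d(p^t,q^t)\le C\Big(d(p,q)+\sqrt{|t|\,d(p,q)}\Big).
\end{equation}

\subsection{Gabor profiles and their correlation kernel}

The receptive profile indexed by $p=(x,\theta)$ is
\[
\psi_p(v)=\exp\Big(\frac{2\pi i\,(v-x)\cdot e_\theta}{\lambda}-\frac{|v-x|^2}{2\sigma^2}\Big).
\]
As in \cite{msc}, we fix $A>0$ and let $\sigma^2=A\lambda\to0$. A Gaussian integration gives the normalized correlation
\[
K(p,q):=\frac{\operatorname{Re}\langle\psi_p,\psi_q\rangle}{\pi\sigma^2}
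=\exp\Big(-\frac{s^2+z^2}{4\sigma^2}-\frac{2\pi^2\sigma^2(1-\cos\alpha)}{\lambda^2}\Big)
\cos\Big(\pi\,\frac{z(1+\cos\alpha)+s\sin\alpha}{\lambda}\Big).
\]
We keep the central lobe of $K$ and apply a fixed threshold $T\in(0,1)$. Both operations are proposed in \cite[Sections 2.3 and 3.4]{msc}. The resulting weight is
\[
w(p,q)=\big(K(p,q)-T\big)_+\ \one_{\{|(y-x)\cdot(e_\theta+e_{\theta'})|<\lambda\}} .
\]
In the variables $\xi=\xi(p,q)=(s/\sigma,\alpha/\sigma,z/\sigma^2)$, the function $w$ is supported in a fixed compact set, where the fields $\sigma Y_j$ have bounded coefficients. It is uniformly Lipschitz in $\xi$, because the cosine is negative near the boundary of the lobe, and it converges uniformly to
\[
w_0(\xi)=\Big(e^{-\xi_1^2/4-\pi^2A^2\xi_2^2}\cos\big(\pi A(2\xi_3+\xi_1\xi_2)\big)-T\Big)_+\one_{\{A|2\xi_3+\xi_1\xi_2|<1\}} .
\]
Put $R=2\sqrt{\log(1/T)}$. For a suitable constant $C_0\ge R+1$ we have the following properties.
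\begin{enumerate}[(W1)]
\item $w$ is symmetric, left invariant, bounded by $1$, and $(C/\sigma)$-Lipschitz for $d$ in each variable. It vanishes unless $d(p,q)<C_0\sigma$ and $|s|<R\sigma$.
\item $w(p,p^t)=(e^{-t^2/4\sigma^2}-T)_+$, which is positive exactly when $|t|<R\sigma$.
\item $w$ is invariant under $(s,\alpha,z)\mapsto(s,-\alpha,-z)$ and $(s,\alpha,z)\mapsto(-s,\alpha,-z)$.
\end{enumerate}

The full bank of filters corresponds to the Markov kernel $H_0(p,dq)=w(p,q)\,dq/Z$, where $Z=\int w(p,q)\,dq\asymp\sigma^4$. The measure $J_0=dp\,H_0(p,dq)$ is symmetric. By (W3), for $i,j\in\{1,2\}$,
\begin{equation}\label{moments}
\int\xi_j\,H_0(p,dq)=0,\qquad \frac12\int\xi_i\xi_j\,H_0(p,dq)\to a_j\delta_{ij},\qquad a_j:=\frac{\int\xi_j^2\,w_0\,d\xi}{2\int w_0\,d\xi}.
\end{equation}
Since $\int w_0\,d\xi_3$ depends only on $\xi_1^2/4+\pi^2A^2\xi_2^2$, we have $a_2=a_1/(2\pi A)^2$. Thus
\[
\Delta:=a_1Y_1^2+a_2Y_2^2
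\]
is the sub-Laplacian of \cite{cs06}, with the ratio of coefficients found in \cite{msc}. The space $C_c^\infty(\G)$ is a core in $L^2(\G)$ for $\Delta$ \cite{strichartz}, and also for $a_2Y_2^2$ by Fourier series.

\subsection{Orientation maps}

An orientation map of scale $\eps$ is given by a smooth field $F:\R^2\to\mathbb C$, through $\Theta(x)=\frac12\arg F(x/\eps)$ modulo $\pi$. A \emph{pinwheel} is a zero of $F$ at which $DF$ is invertible. The cortical sheet is the surface
\[
\Sigma=\big\{(x,\theta)\in\G:\ e^{-2i\theta}F(x/\eps)\in(0,\infty)\big\}.
\]
It has two points over each $x$ with $F(x/\eps)\ne0$. They carry complex conjugate profiles, that is, the same quadrature pair of cells. Following \cite[Section 3.3]{msc}, we equip $\Sigma$ with its sub-Riemannian area, which on each local graph reads
\[
d\mu=\eps\sqrt{b^2+(\tau_\Theta\cdot\nabla\Theta)^2}\;dx .
\]
The constant $b>0$ depends on the relative weights given to $Y_1$ and $Y_2$ and plays no role. The factor $\eps$ is a convenient normalization. We regard $\mu$ as a measure on $\G$.

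A \emph{crossing} is a transversal intersection of a line with $\Sigma$, and $N(\ell\cap E)$ is the number of crossings of $\ell$ in $E$. The map $x\mapsto(\Theta(x),x\cdot e_{\Theta(x)})$, which sends a point of $\Sigma$ to its line, has Jacobian $|\tau_\Theta\cdot\nabla\Theta|$. By Sard's theorem, almost every line meets $\Sigma$ only at crossings. The area formula gives the Crofton-type estimate
\begin{equation}\label{crofton}
0\le\mu(E)-\eps\int N(\ell\cap E)\,d\ell\le 2b\,\eps\cdot\operatorname{area}\big(\text{projection of $E$ on $\R^2$}\big).
\end{equation}
For the maps considered below, \eqref{crofton} shows that $\mu$ is almost surely locally finite.

\section{The cortical sheet and its limits}\label{sheet}

The range of the kernel, measured in units of $\eps$, is
\[
L=R\sigma/\eps .
\]
All limits are taken along a sequence of parameters with
\begin{equation}\label{regime}
\sigma\to0,\qquad L\to\infty,\qquad A,T\ \text{fixed}.
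\end{equation}
We omit the index of the sequence, and estimates are meant to hold from some index on. The constants $c,C>0$ do not depend on the index. The letter $\K$ denotes a compact subset of $\G$. A sequence of sets $E\subseteq\G$ is \emph{negligible} if $|E\cap\K|\to0$ for every $\K$.

\subsection{The propagation operator}

Let $D(p)=\int w(p,q)\,d\mu(q)$, which is positive on $\Sigma$, and set
\[
dJ(p,q)=Z\,\frac{w(p,q)}{D(p)D(q)}\,d\mu(p)\,d\mu(q)=m(dp)\,H(p,dq),
\]
where $m$ is the marginal of $J$ and $H$ is a Markov kernel. This $H$ is the propagation operator of \cite[Section 3.4]{msc}, whose normalization comes from \cite{coiflaf}. It is a self-adjoint contraction of $L^2(m)$, with Dirichlet form
\[
\E(u,v)=\sigma^{-2}\langle u,(I-H)v\rangle_m=\frac1{2\sigma^2}\iint\big(u(q)-u(p)\big)\big(v(q)-v(p)\big)\,dJ .
\]
We write $\E(u)=\E(u,u)$. The normalization yields an upper bound which holds for every map.

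\begin{lem}\label{upper}
We have $m(B(p,\sigma))\le C\sigma^4$ for all $p\in\G$. Consequently, for Borel $f\ge0$,
\begin{equation}\label{domination}
\int f\,dm\le C\int_\G\ \sup_{B(o,\sigma)\cap\Sigma}f\ do\qquad(\sup\emptyset=0).
\end{equation}
\end{lem}

\begin{proof}
By (W1) and (W2), $w\ge c$ on $B\times B$ whenever $B$ is a ball of radius $c\sigma$. Hence $D\ge c\mu(B)$ on $B$, and $\int_BD^{-1}d\mu\le C$. By a covering argument the last bound extends to balls of radius $(C_0+1)\sigma$, so $m(B(p,\sigma))\le CZ$. For \eqref{domination}, integrate $\int_{B(o,\sigma)}f\,dm$ with respect to $o$.
\end{proof}

We transfer functions from $\G$ to the sheet by local averaging:
\[
Sf(p)=\frac1{|B(p,\sigma)|}\int_{B(p,\sigma)}f(q)\,dq .
\]
By Lemma \ref{upper}, the maps $S:L^2(\G)\to L^2(m)$ are uniformly bounded, and $\|S\phi-\phi\|_{L^2(m)}\to0$ for $\phi\in C_c(\G)$.

\begin{defi}\label{conv}
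Let $\mathcal L$ be either $\Delta$ or $a_2Y_2^2$. The propagation \emph{converges to $e^{t\mathcal L}$} if $\int\phi\,dm\to\int\phi\,dp$ for all $\phi\in C_c(\G)$ and
\begin{equation}\label{semigroup}
\sup_{0\le t\le t_0}\big\|H^{\lfloor t/\sigma^2\rfloor}Sf-Se^{t\mathcal L}f\big\|_{L^2(m)}\longrightarrow0
\end{equation}
for all $f\in L^2(\G)$ and $t_0>0$. For random maps these limits are understood in probability.
\end{defi}

By density, the first condition implies $\|Sf\|_{L^2(m)}\to\|f\|_{L^2(\G)}$. Thus $S$ is asymptotically isometric and the limit semigroup is unique.

\subsection{The limit theorems}

\paragraph{\textbf{Gaussian maps}}
Filtered noise is a classical model for orientation maps \cite{rs}. Let
\begin{equation}\label{gauss}
F=\Phi*(W_1+iW_2),
\end{equation}
where $W_1,W_2$ are independent white noises on $\R^2$ and $\Phi\in C_c^\infty(\R^2)$ is real, radial and not zero. Define
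\[
P(t)=\mathbb P\big(F(s,0)\notin(0,\infty)\ \text{ for all }s\in[0,t]\big).
\]

\begin{theo}\label{main}
For the map \eqref{gauss}, the limit $\kappa=\lim_{t\to\infty}-t^{-1}\log P(t)$ exists and belongs to $(0,\infty)$. In the regime \eqref{regime}:
\begin{enumerate}[(i)]
\item if $\ \liminf\dfrac{L}{\log(1/\eps)}>\dfrac1{2\kappa}$, the propagation converges to $e^{t(a_1Y_1^2+a_2Y_2^2)}$;
\item if $\ \limsup\dfrac{L}{\log(1/\eps)}<\dfrac1{2\kappa}$, the propagation converges to $e^{ta_2Y_2^2}$.
\end{enumerate}
\end{theo}

\paragraph{\textbf{Plane waves}}
Fix distinct vectors $k_1,\dots,k_n\in\R^2$ and amplitudes $c_1,\dots,c_n>0$. With independent phases $\omega_j$, uniform on $S^1$, let
\begin{equation}\label{planewaves}
F(x)=\sum_{j=1}^nc_j\,e^{i(k_j\cdot x+\omega_j)} .
\end{equation}

\begin{theo}\label{waves}
Consider the map \eqref{planewaves} in the regime \eqref{regime}.
\begin{enumerate}[(i)]
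\item If $F$ almost surely has a pinwheel, the propagation converges to $e^{t\Delta}$.
\item If $n=1$, $k_1\ne0$ and $L=O(\log(1/\eps))$, the propagation does not converge to $e^{t\Delta}$.
\end{enumerate}
\end{theo}

\begin{ex}
Four waves of equal amplitude with vectors $\pm k,\pm k'$, where $k$ and $k'$ are linearly independent, almost surely produce a periodic lattice of pinwheels. Part (i) therefore covers a lattice with vanishing mesh, as in \cite{petitot}.
\end{ex}

\subsection{Averaging along the axis}\label{averaging}

The rest of this section and Section \ref{obstacles} are deterministic.

\paragraph{\textbf{Equidistribution}}
Given $h$ with $2\pi/h\in\mathbb N$, divide $S^1$ into arcs $I$ of length $h$. For each arc, with midpoint $\theta$, tile the plane by rectangles with sides $h\tau_\theta$ and $h^2e_\theta$. We call the product of such a rectangle with $I$ a \emph{box}. The boxes partition $\G$, and have volume $h^4$ and diameter $O(h)$. The lines which meet a box have measure $O(h^3)$, and each meets it in an interval of length at most $2h$.

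\begin{defi}\label{equi}
Given $h$ and $\eta>0$, a point $o\in\G$ is \emph{regular} if $0<\mu(Q)\le(1+\eta)\mu(Q')$ for all boxes $Q,Q'$ meeting $B(o,10C_0\sigma)$. The sheets are \emph{equidistributed} if one can choose $h=o(\sigma)$ and $\eta\to0$ so that the set of irregular points is negligible.
\end{defi}

Assume this property, and let $\Reg$ be the union of the boxes at distance at most $\sigma$ from a regular point. All points at distance less than $\sigma$ from $\G\setminus\Reg$ are irregular. By \eqref{domination},
\begin{equation}\label{smallbad}
|\K\setminus\Reg|+m(\K\setminus\Reg)\to0 .
\end{equation}
By (W1), integrals of $w$ can be replaced by Riemann sums over boxes. Hence for each $p\in\Reg$ there is $c_p>0$ such that, on $B(p,6C_0\sigma)$ and uniformly in $p$,
\begin{equation}\label{flat}
\mu(Q)\sim c_p|Q|,\qquad D\sim c_pZ,\qquad dm/d\mu\sim1/c_p .
\end{equation}

\paragraph{\textbf{Extension of a function on the sheet}}
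Fix $\delta\in(0,1/2)$ and put $r=(1-\delta)R\sigma$. The \emph{tube} $\Tu_p$ is the open $c_*\sigma$-neighborhood of $\{p^t:0\le t\le r\}$. By (W2), $w\ge T^{(1-\delta)^2}-T>0$ on pairs of points of this segment. By (W1) and \eqref{shear}, we can therefore fix $c_*\in(0,1)$ so that
\begin{equation}\label{link}
w\ge c\quad\text{on }\Tu_p\times\Tu_{p'}\qquad\text{whenever }d(p,p')\le c_*\sigma .
\end{equation}

A sequence of Borel functions $u$ on $\Sigma$ is \emph{admissible} if $\sup|u|+\E(u)$ is bounded. For such a sequence and for $p,o\in\G$, define
\[
U(p)=\frac1{\mu(\Tu_p)}\int_{\Tu_p}u\,d\mu,\qquad
g(o)=\sigma^{-5}\iint_{B(o,4C_0\sigma)\times\G}|u(q)-u(p)|\,dJ,
\]
with $U(p)=0$ if $\mu(\Tu_p)=0$. We measure the lack of mass in the tubes near $o$ by
\[
\Lambda(o)=\bigg(\frac{\mu(B(o,4C_0\sigma))}{\inf\{\mu(\Tu_p):p\in B(o,2C_0\sigma)\}}\bigg)^2,
\]
with $\Lambda(o)=\infty$ if the infimum is zero. By \eqref{flat}, $\Lambda\le C$ within distance $2C_0\sigma$ of $\Reg$.

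\begin{lem}\label{increments}
The functions $g$ are bounded in $L^2(\G)$. If $p,p'\in B(o,2C_0\sigma)$, $d(p,p')\le c_*\sigma$ and both tubes have positive mass, then
\begin{equation}\label{twopoint}
|U(p)-U(p')|\le C\sigma\,g(o)\,\frac{\mu(B(o,4C_0\sigma))^2}{\mu(\Tu_p)\,\mu(\Tu_{p'})} .
\end{equation}
If $\Lambda(o)<\infty$, then
\begin{equation}\label{lip}
|U(p)-U(o)|\le C\sigma\,\Lambda(o)\,g(o)\qquad\text{for all }p\in B(o,2C_0\sigma).
\end{equation}
\end{lem}

\begin{proof}
Lemma \ref{upper} and the Cauchy--Schwarz inequality give
\[
g(o)^2\le C\sigma^{-6}\iint_{B(o,4C_0\sigma)\times\G}|u(q)-u(p)|^2\,dJ,
\]
so $\int g^2\le C\E(u)$. The two tubes lie in $B(o,3C_0\sigma)$, where $D\le\mu(B(o,4C_0\sigma))$. By \eqref{link},
\[
\mu\otimes\mu\le C\sigma^{-4}\mu(B(o,4C_0\sigma))^2\,J\quad\text{on }\Tu_p\times\Tu_{p'},
\]
which gives \eqref{twopoint}. To get \eqref{lip}, apply \eqref{twopoint} a bounded number of times along a geodesic from $o$ to $p$.
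\end{proof}

\paragraph{\textbf{Fluxes}}
For a locally integrable function $V$ on $\G$ and $j=1,2$, let
\[
\Pi_j[V](p)=\frac1{2\sigma}\int\big(V(q)-V(p)\big)\,\xi_j(p,q)\,H_0(p,dq).
\]
On the support of $w$ we have $\xi_2(q,p)=-\xi_2(p,q)$, $\ \xi_1(q,p)=-\xi_1(p,q)+O(\sigma^2)$ and, for $\phi\in C_c^\infty(\G)$,
\begin{equation}\label{taylor}
\phi(q)-\phi(p)=\sigma\xi_1Y_1\phi(p)+\sigma\xi_2Y_2\phi(p)+O(\sigma^2).
\end{equation}
The symmetry of $J_0$ and \eqref{moments} then give
\begin{equation}\label{parts}
\int\phi\,\Pi_j[V]\,dp=-\int V\,\big(a_jY_j\phi+o(1)\big)\,dp,
\end{equation}
where $o(1)$ is uniform, independent of $V$, and supported in a fixed compact set.

By Lemma \ref{increments}, $|\Pi_j[U]|\le Cg$ on $\Reg$. Hence every admissible sequence has a subsequence along which
\begin{equation}\label{weak}
U\rightharpoonup\bar u\ \text{ weakly$^*$ in }L^\infty(\G),\qquad \one_\Reg\,\Pi_j[U]\rightharpoonup\bar\Pi_j\ \text{ weakly in }L^2(\G).
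\end{equation}
These limits describe the function and its fluxes on the sheet.

\begin{propo}\label{compare}
Suppose that the sheets are equidistributed, $u$ is admissible and \eqref{weak} holds. Then, for $\phi\in C_c^\infty(\G)$,
\[
\int u\phi\,dm\to\int\bar u\phi\,dp,\qquad
\frac1{2\sigma}\iint\big(u(q)-u(p)\big)\,\xi_j\,\phi(p)\,dJ\to\int\bar\Pi_j\,\phi\,dp .
\]
\end{propo}

\begin{proof}
Let $\Reg'$ be the union of the boxes at distance at most $C_0\sigma$ from $\Reg$. For $p\in\Reg'\cap\Sigma$, \eqref{flat} and \eqref{link} give
\[
|u(p)-U(p)|\le C\int|u(q)-u(p)|\,H(p,dq).
\]
Thus $\int_{\Reg'}|u-U|^2dm\le C\sigma^2$. Let $\mu_Q$ be the normalized restriction of $\mu$ to $Q$. For $o\in Q\subseteq\Reg'$ put
\[
V(o)=\int\big(u-U(o)\big)\,d\mu_Q,\qquad f(o)=\sigma^{-1}\int|u-U(o)|\,d\mu_Q,
\]
and let $V=f=0$ outside $\Reg'$. By \eqref{lip}, $f(o)\le\sigma^{-1}\int|u-U|\,d\mu_Q+Cg(o)$. Since $m\sim|Q|\mu_Q$ on $Q$, it follows that $\|f\|_2\le C$ and $\|V\|_2\le C\sigma$. On each box of $\Reg'$, the function $U+V$ is the mean of $u$. Together with \eqref{smallbad}, this proves the first limit.

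In the second integral, the points $p\notin\Reg$ contribute at most $C\,m(\K\setminus\Reg)^{1/2}\E(u)^{1/2}\to0$, where $\K=\operatorname{supp}\phi$. Let $Q\subseteq\Reg$ meet $\K$, and let $Q'$ be at distance at most $C_0\sigma$ from $Q$. On $Q\times Q'$,
\[
dJ=(1+o(1))\,Z^{-1}|Q||Q'|\;w\;d\mu_Q\,d\mu_{Q'},
\]
and $\xi_j\phi w$ differs from a constant by $O(h/\sigma)$. Hence the integrals over $Q\times Q'$ of
\[
\big(u(q)-u(p)\big)\,\xi_j\phi\,dJ\qquad\text{and}\qquad\big((U+V)(q)-(U+V)(p)\big)\,\xi_j\phi\,dJ_0
\]
differ by at most
\[
o(1)\,\frac{|Q||Q'|}{Z}\iint|u(q)-u(p)|\,d\mu_Q\,d\mu_{Q'}\le\frac{o(\sigma)}{Z}\int_Q\int_{Q'}\big(f(p)+f(q)+g(p)\big)\,dq\,dp,
\]
where we used \eqref{lip}. Summing over $Q$ and $Q'$, we find that the second expression in the statement equals $\int_\Reg\phi\,\Pi_j[U+V]\,dp+o(1)$.

It remains to discard $V$. By \eqref{parts}, $\int_\G\phi\,\Pi_j[V]\,dp=O(\|V\|_2)\to0$. The integral over $\G\setminus\Reg$ also tends to zero, by \eqref{smallbad} and the bound $\|\Pi_j[V]\|_2\le C\|V\|_2/\sigma\le C$.
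\end{proof}

Taking $u=1$ shows that equidistribution implies the first condition of Definition \ref{conv}.

\subsection{A criterion for convergence}

For $j=1,2$, we say that $(\mathrm F_j)$ holds if
\[
\bar\Pi_j=a_jY_j\bar u\quad\text{in the sense of distributions}
\]
for every admissible sequence and every subsequence satisfying \eqref{weak}. This is Fick's law in the direction $Y_j$. It can fail, because $U$ may vary abruptly on the negligible set $\G\setminus\Reg$.

\begin{propo}\label{criterion}
Suppose that the sheets are equidistributed and that $(\mathrm F_2)$ holds.
\begin{enumerate}[(i)]
\item If $(\mathrm F_1)$ holds, the propagation converges to $e^{t\Delta}$.
\item Suppose that for every $\K$ there are Borel functions $\chi$ with
\begin{equation}\label{corrector}
\sup|\chi|\to0,\qquad \sigma^{-2}\iint_{\K\times\G}\big|\chi(q)-\chi(p)+s(p,q)\big|^2\,dJ\to0 .
\end{equation}
Then the propagation converges to $e^{ta_2Y_2^2}$.
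\end{enumerate}
\end{propo}

\begin{proof}
Let $\mathcal L$ be the proposed generator. We use the Trotter--Kurtz theorem \cite[Chapter 1, Theorem 6.5]{ek}. For contractions $H$ and uniformly bounded maps $S$, it states that \eqref{semigroup} holds if, for each $\phi$ in a core of $\mathcal L$, there are functions $v$ with
\begin{equation}\label{graph}
\|v-S\phi\|_{L^2(m)}+\|\sigma^{-2}(H-I)v-S\mathcal L\phi\|_{L^2(m)}\to0 .
\end{equation}

Fix $\phi\in C_c^\infty(\G)$. In case (i) let $\tilde\phi=\phi$. In case (ii) let $\tilde\phi=\phi+\chi Y_1\phi$, where $\K$ is a neighborhood of $\operatorname{supp}\phi$. By \eqref{taylor} and \eqref{corrector},
\[
\sigma^{-1}\big(\tilde\phi(q)-\tilde\phi(p)\big)-\sum_j\xi_jY_j\phi(p)\to0\quad\text{in }L^2(J),
\]
where the sum runs over $j=1,2$ in case (i) and over $j=2$ in case (ii). Hence $\tilde\phi$ is admissible. For an admissible $u$ satisfying \eqref{weak}, Proposition \ref{compare} and $(\mathrm F_j)$ give $\E(u,\tilde\phi)\to\sum_j\int\bar\Pi_jY_j\phi=-\int\bar u\,\mathcal L\phi$. Arguing by subsequences, we obtain
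\begin{equation}\label{weakeq}
\E(u,\tilde\phi)+\langle u,\mathcal L\phi\rangle_m\to0\qquad\text{for every admissible }u .
\end{equation}

Let $f=\phi-\mathcal L\phi$ and $v=(I+\sigma^{-2}(I-H))^{-1}f$. This resolvent is a convex combination of the powers of $H$, so $\sup|v|\le\sup|f|$. Moreover $\E(v)\le\|f\|^2_{L^2(m)}\le C$. Thus $u=v-\tilde\phi$ is admissible, and by \eqref{weakeq}
\[
\|u\|^2_{L^2(m)}+\E(u)=\langle u,\phi-\tilde\phi\rangle_m-\langle u,\mathcal L\phi\rangle_m-\E(u,\tilde\phi)\to0 .
\]
Since $\sigma^{-2}(H-I)v=v-f$, this proves \eqref{graph}.
\end{proof}

\section{Connectivity}\label{connectivity}

\subsection{Propagation around obstacles}\label{obstacles}

Let $O\subseteq\R^2$ be a union of closed squares of the grid $\sigma\mathbb Z^2$, and let $\Omega=(\R^2\setminus O)\times S^1$. We regard $O\times S^1$ as a set of obstacles, on which nothing is assumed about the sheet. The next result shows that obstacles of small volume do not affect the angular flux. They do not affect the horizontal flux either, provided that their horizontal perimeter is small in all balls of some intermediate radius. The proof adapts the truncation argument of De Giorgi, Carriero and Leaci \cite{dcl}, together with the classical proof of the Poincar\'e inequality on groups by translations (see \cite{vsc}).

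\begin{propo}\label{removal}
Suppose that the sheets are equidistributed, $\G\setminus\Omega$ is negligible, and $\Lambda\one_\Omega$ is bounded in $L^6_{\rm loc}(\G)$. Then $(\mathrm F_2)$ holds. Suppose in addition that there are $\rho\to0$ and $\eta_1\to0$, with $\sigma/\rho\to0$, such that for every $\K$, from some index on,
\begin{equation}\label{thin}
|B(o,10\rho)\setminus\Omega|\le\eta_1\,\sigma\rho^3\qquad\text{for all }o\in\K .
\end{equation}
Then $(\mathrm F_1)$ holds as well.
\end{propo}

\begin{proof}
Let $u$ be admissible and satisfy \eqref{weak}. By Lemma \ref{increments} and H\"older's inequality, $\Gamma=C\Lambda g\one_\Omega$ is bounded in $L^{3/2}_{\rm loc}$, and
\begin{equation}\label{gamma}
|U(q)-U(p)|\le\sigma\Gamma(p)\qquad\text{for a.e. }p\in\Omega\text{ and all $q$ with }d(p,q)\le C_0\sigma .
\end{equation}
The complements of $\Omega$ and $\Reg$ are negligible. Therefore $(\one_\Omega-\one_\Reg)\Pi_j[U]\to0$ in $L^1_{\rm loc}$, and $\one_\Omega\Pi_j[U]\to\bar\Pi_j$ as distributions.

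\emph{The angular flux.} Let $\zeta(x)=\min(1,\dist(x,O)/\sigma)$. Since $O$ is made of squares of side $\sigma$, the set $\{\dist(x,O)\le(C_0+1)\sigma\}\times S^1$ is negligible. In particular $\zeta\,\Pi_2[U]\to\bar\Pi_2$. As $\xi_2$ is antisymmetric and has mean zero,
\[
\int\phi\,\zeta\,\Pi_2[U]\,dp=-\int U(p)\Big[\frac1{2\sigma}\int\xi_2\,(\zeta\phi)(q)\,H_0(p,dq)\Big]dp .
\]
The reflection $(s,\alpha,z)\mapsto(s,-\alpha,-z)$ preserves $H_0(p,\cdot)$ and changes the sign of $\xi_2$. It moves the position of $q$ by $O(\sigma^2)$ and its angle by $O(\sigma)$, so it changes $\zeta\phi$ by $O(\sigma)$. The bracket is therefore bounded. Where $\dist(x,O)>(C_0+1)\sigma$ it equals $a_2Y_2\phi+o(1)$. This proves $(\mathrm F_2)$.

\emph{A Poincar\'e inequality.} Assume \eqref{thin}; all points below range over a fixed compact set. The function $\bar\Gamma(o)=\rho^{-4}\int_{B(o,10\rho)}\Gamma$ is bounded in $L^{3/2}_{\rm loc}$. Let $B=B(o,3\rho)$, fix levels $l<l'$, and put $V=\max(l,\min(U,l'))$. An element $\gamma\in\G$ within distance $6\rho$ of the identity is joined to it by a geodesic chain $(\gamma_i)$ with at most $7\rho/\sigma$ steps, each of length at most $\sigma$. By \eqref{gamma}, for almost every $p$,
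\[
|V(p\gamma_{i+1})-V(p\gamma_i)|\le\big(\sigma\Gamma+(l'-l)\one_{\G\setminus\Omega}\big)(p\gamma_i).
\]
Sum over $i$ and integrate over $p\in B$, using the right invariance of $dp$ and \eqref{thin}:
\[
\int_B|V(p\gamma)-V(p)|\,dp\le C\rho^4\big(\rho\bar\Gamma(o)+(l'-l)\eta_1\big).
\]
An integration over $\gamma$ now yields
\begin{equation}\label{poincare}
|B\cap\{U\le l\}|\cdot|B\cap\{U\ge l'\}|\le C\rho^8\Big(\frac{\rho\bar\Gamma(o)}{l'-l}+\eta_1\Big).
\end{equation}

\emph{Truncation around the median.} Let $M(o)$ be the smallest median of $U$ on $B(o,\rho)$. Since $\eta_1\to0$, \eqref{poincare} implies $|M(o')-M(o)|\le C\rho\bar\Gamma(o)$ when $d(o,o')\le2\rho$. Let $\bar M(p)$ be the average of $M$ with weight $(\rho-d(p,\cdot))_+$. Then
\begin{align*}
|\bar M(p)-M(o)|&\le C\rho\bar\Gamma(o)&&\text{if }d(o,p)\le\rho,\\
|\bar M(q)-\bar M(p)|&\le C\sigma\bar\Gamma(p)&&\text{if }d(p,q)\le C_0\sigma .
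\end{align*}
Put $t=\eta_1^{-1/2}$. The proportion of $B(o,\rho)$ on which $|U-\bar M|>t\rho$ is at most $C(\bar\Gamma(o)/t+\eta_1)$. Indeed, this is trivial unless $\bar\Gamma(o)/t$ is small, and then it follows from \eqref{poincare} with levels $M(o)$ and $M(o)\pm t\rho/2$. Integrating over $o$, we see that the set $\{|U-\bar M|>t\rho\}$ is negligible. Hence the uniformly bounded functions
\[
\tilde U=\max\big(\bar M-t\rho,\ \min(U,\bar M+t\rho)\big)
\]
also converge weakly$^*$ to $\bar u$, and $\Pi_1[\tilde U]\to a_1Y_1\bar u$ by \eqref{parts}.

For $p\in\Omega$, the increments of $U$ and $\tilde U$ on the support of $H_0(p,\cdot)$ are at most $C\sigma(\Gamma+\bar\Gamma)(p)$. They coincide outside a set of pairs whose $J_0$-measure tends locally to zero. By H\"older's inequality, $\one_\Omega\Pi_1[\tilde U-U]\to0$ in $L^1_{\rm loc}$. Outside $\Omega$ we use the bound $|\Pi_1[\tilde U]|\le C(\bar\Gamma+t\rho/\sigma)$. By \eqref{thin}, $|\K\setminus\Omega|\le C\eta_1\sigma/\rho$, so
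\[
\int_{\K\setminus\Omega}|\Pi_1[\tilde U]|\,dp\le o(1)+Ct\eta_1\to0 .
\]
Thus $\Pi_1[\tilde U]$ also converges to $\bar\Pi_1$, which proves $(\mathrm F_1)$.
\end{proof}

\subsection{The case of Gaussian maps}

Theorem \ref{main} is unaffected by a rescaling of $\Phi$, so we assume that $\Phi$ is supported in the disc of radius $1/2$. The restrictions of $F$ to sets at mutual distance at least $1$ are then independent. For all $x$ and $\theta$, the curve
\[
X_{x,\theta}(s)=e^{-2i\theta}F(x+s\tau_\theta)
\]
has the law of $X(s)=F(s,0)=X_1(s)+iX_2(s)$. The intersections of the line through $(\eps x,\theta)$ with $\Sigma$ are the visits of $X_{x,\theta}$ to $(0,\infty)$.

We use the following standard facts, for which see \cite{aw}. The variables $X_1(s)$, $X_2(s)$, $X_2'(s)$ are independent and nondegenerate, so crossings have an intensity $\nu\in(0,\infty)$ by the Kac--Rice formula. The number of zeros in a bounded interval of a smooth stationary Gaussian process with positive variance has finite moments of all orders. The suprema of $F$ and of its derivatives on a unit disc have Gaussian tails.

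\paragraph{\textbf{The probability of a gap}}

\begin{lem}\label{gaps}
The limit $\kappa$ exists and belongs to $(0,\infty)$, and $P(t)\ge e^{-\kappa(t+1)}$. Given $\kappa'<\kappa$, $C_1>0$ and $\beta>0$, the following hold for large $t$.
\begin{enumerate}[(i)]
\item The probability that $X_{x,\theta}([0,t])$ avoids $(0,\infty)$ for some $|x|\le C_1t$ and some $\theta$ is at most $e^{-\kappa't}$.
\item The probability that $X([0,t])$ is at distance at least $e^{-\beta t}$ from $[0,\infty)$ is at least $P(t)/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Independence gives $P(n(t+1))\le P(t)^n$. As $P$ is nonincreasing, the limit exists and equals $\sup_t(-\log P(t))/(t+1)$. It is positive because $\nu>0$ forces $P(1)<1$.

To see that it is finite, let $G$ be the covariance function of $X_1$, which is supported in $[-1,1]$. We have $\int G=\int(\int\Phi(s,y)\,ds)^2dy>0$, since the radial function $\widehat\Phi$ cannot vanish on a whole line through the origin. The function $s\mapsto\int_{-1}^{t+1}G(s-s')\,ds'$ equals this positive constant on $[0,t]$ and has squared Cameron--Martin norm $O(t)$. Let $M$ be a median of $\sup_{[0,1]}|X_1|$. Symmetric convex sets are positively correlated under a centered Gaussian measure \cite{royen}, so $\mathbb P(\sup_{[0,t]}|X_1|\le M)\ge2^{-t-1}$. Translating a symmetric set by a Cameron--Martin vector $v$ multiplies its measure by at least $e^{-\|v\|^2/2}$. Hence
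\[
P(t)\ge\mathbb P\Big(\sup_{[0,t]}|X_1+2M|\le M\Big)\ge e^{-Ct}\qquad(t\ge1).
\]

We next record a local estimate. For a unit interval $I$ and $0<\gamma<1$,
\begin{equation}\label{touch}
\mathbb P\big(\exists s\in I:\ |X(s)|<\gamma\ \text{ or }\ |X_2(s)|+|X_2'(s)|<\gamma\big)\le C\gamma^{1/2}.
\end{equation}
Indeed, $|X'|+|X''|\le\gamma^{-1/2}$ on $I$ outside an event of probability $C\gamma^{1/2}$. If this bound holds, the event in \eqref{touch} makes $(X_1,X_2)$ or $(X_2,X_2')$ of size $O(\gamma)$ at a point of a grid of mesh $\gamma^{3/2}$. Both vectors have bounded densities, so this has probability $O(\gamma^{-3/2}\gamma^2)$. In particular, all visits of $X$ to $(0,\infty)$ are almost surely transversal.

(i) Let $P_\gamma(t)$ be the probability that $X|_{[0,t]}$ is at uniform distance less than $\gamma$ from some continuous curve avoiding $(0,\infty)$. A transversal visit at an interior time forces all nearby curves to meet $(0,\infty)$. Thus $P_\gamma(t)\to P(t)$ as $\gamma\to0$. Given $\kappa''\in(\kappa',\kappa)$, we can then fix $t_0$ and $\gamma$ with $P_\gamma(t_0)\le e^{-\kappa''(t_0+1)}$. By independence, $P_\gamma(t)\le Ce^{-\kappa''t}$.

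Outside an event of probability $e^{-ct^2}$, we have $|F|+|\nabla F|\le t$ on the disc of radius $(C_1+2)t$. Every curve in (i) is then within $\gamma$ of a curve $X_{x',\theta'}$ with $(x',\theta')$ in a fixed net of mesh $t^{-3}$. The net has polynomially many points, and a union bound proves (i).

(ii) Let $\gamma=e^{-\beta t}$. Suppose that $X([0,t])$ avoids $(0,\infty)$ but comes closer than $\gamma$ to it, and let $s$ minimize the distance. If $s$ is an endpoint, then $|X_2(s)|<\gamma$. Otherwise either $|X(s)|<\gamma$, or $|X_2(s)|<\gamma$ and $X_2'(s)=0$. By \eqref{touch}, a point of one of these types exists in $[j,j+1]$ with probability $O(\gamma^{1/2})$. This event and the restrictions of $X$ to $[0,j-1]$ and $[j+2,t]$ are independent. With $P=1$ for negative arguments, the probability of our supposition is therefore at most
\[
C\gamma^{1/2}\sum_{0\le j\le t}P(j-1)\,P(t-j-2)\le e^{-(\kappa+\beta/2)t+o(t)} ,
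\]
which is less than $P(t)/2$ for large $t$.
\end{proof}

\paragraph{\textbf{Equidistribution and obstacles}}
To prove a convergence in probability, it suffices to find within each subsequence a further one along which it holds almost surely. The hypotheses of Propositions \ref{criterion} and \ref{removal} involve only countably many compact sets. We may therefore check the required limits in probability.

Choose $h\asymp\sqrt{\eps\sigma}\asymp\sigma L^{-1/2}$. For a box $Q$ and a line $\ell$, split $\ell\cap Q$ into intervals of length $\eps$ and a remainder. This writes $N(\ell\cap Q)$ as a sum of $O(h/\eps)$ variables with bounded moments, which form two independent families. The Marcinkiewicz--Zygmund inequality gives, for each $k\ge2$,
\[
\big\|N(\ell\cap Q)-\mathbb E\,N(\ell\cap Q)\big\|_{L^k(\mathbb P)}\le C_k\sqrt{h/\eps}.
\]
Integrating over the lines which meet $Q$ and using \eqref{crofton}, we get
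\begin{equation}\label{boxes}
\big\|\mu(Q)/|Q|-\nu\big\|_{L^k(\mathbb P)}\le C_k\sqrt{\eps/h}\le C_kL^{-1/4}.
\end{equation}
A ball of radius $10C_0\sigma$ meets $O(L^2)$ boxes. With $\eta=L^{-1/8}$, it follows that
\begin{equation}\label{irregular}
\sup_o\ \mathbb P(o\text{ is irregular})=O(L^{-k})\qquad\text{for every }k .
\end{equation}
This gives equidistribution.

A \emph{gap} is a segment of a line which does not meet $\Sigma$. Call a square of the grid $\sigma\mathbb Z^2$ \emph{bad} if there is a gap $\{p^t:0\le t\le r\}$ with the position of $p$ within distance $3C_0\sigma$ of the square. Let $O$ be the union of the bad squares. Since $r/\eps=(1-\delta)L$, Lemma \ref{gaps}(i) gives
\begin{equation}\label{bad}
\mathbb P(\text{a given square is bad})\le e^{-\kappa(1-2\delta)L}\to0 ,
\end{equation}
so $\G\setminus\Omega$ is negligible. For squares at mutual distance at least $10C_0\sigma$, these events are independent.

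Let $o\in\Omega$ and $p\in B(o,2C_0\sigma)$. If $c$ is small, \eqref{shear} shows that every segment of length $r$ starting in $B(p,c\sigma)$ lies in $\Tu_p$. None of these segments is a gap, and their lines have measure at least $c'\sigma^3$. By \eqref{crofton}, $\mu(\Tu_p)\ge c'\eps\sigma^3$. Hence
\[
\Lambda(o)\le CL^2\big(\sigma^{-4}\mu(B(o,4C_0\sigma))\big)^2\qquad\text{on }\Omega .
\]
The last factor has bounded moments by \eqref{boxes}. Then \eqref{irregular} and the Cauchy--Schwarz inequality give $\mathbb E\int_{\K\cap\Omega\setminus\Reg}\Lambda^6\to0$. Since $\Lambda\le C$ on $\Reg$, the first part of Proposition \ref{removal} applies. Thus $(\mathrm F_2)$ holds throughout the regime \eqref{regime}, for any fixed $\delta$.

\paragraph{\textbf{Above the threshold}}

\begin{proof}[Proof of Theorem \ref{main}(i)]
As $\eps\le\sigma$, the assumption allows us to fix $\delta$ and $\beta\in(0,1/4)$ such that the bound in \eqref{bad} is at most $\sigma^{1/2+4\beta}$. Let $\rho=\sigma^{1/2-\beta}$, so that $\rho^2\ge\sigma$. By \eqref{ballbox}, the projection of a ball of radius $11\rho$ lies in a rectangle with sides $C\rho$ and $C\rho^2$. It therefore meets at most $C\rho^3/\sigma^2=C\sigma^{-1/2-3\beta}$ squares.

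Fix an integer $k>2/\beta$. The probability that $k$ of these squares, at mutual distance at least $10C_0\sigma$, are all bad is at most $(C\sigma^\beta)^k=o(\sigma^2)$. A compact set $\K$ is covered by $O(\rho^{-4})=O(\sigma^{-2})$ balls of radius $\rho$. So, with probability tending to one, the projection of every ball $B(o,10\rho)$ with $o\in\K$ meets at most $Ck$ bad squares. The part of the ball lying over one square has volume at most $C\sigma^2\rho$. Consequently
\[
|B(o,10\rho)\setminus\Omega|\le C\sigma^2\rho=C\sigma^{2\beta}\,\sigma\rho^3 .
\]
This is \eqref{thin}, and Propositions \ref{removal} and \ref{criterion}(i) conclude the proof.
\end{proof}

\paragraph{\textbf{Below the threshold}}
We construct the function $\chi$ of Proposition \ref{criterion}(ii) as a smoothed distance to the next gap along the line.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Fix $\beta\in(0,1/10)$ such that
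\[
t_*:=\Big(\frac12-5\beta\Big)\frac{\log(1/\eps)}{\kappa}\ge L+1,
\]
and let $\rho=\eps^{1/2+2\beta}$. Here $\eps\le\sigma\le C\eps\log(1/\eps)$, so $\sigma/\rho\to0$. Given $\K$, let $\zeta_0:\R^2\to[0,1]$ be Lipschitz, compactly supported, and equal to $1$ within distance $2$ of the projection of $\K$. For $p=(x,\theta)$, define the clearance of $p$ and a cutoff by
\[
\cl(p)=\min_{|t|\le L/2}\dist\big(X_{x/\eps,\theta}(t),[0,\infty)\big),\qquad
\zeta(p)=\zeta_0(x)\min\big(1,(\eps^{-\beta}\cl(p)-1)_+\big).
\]
Let $\mathfrak a=\rho^{-1}(\rho/\eps)^{\zeta}$, which lies between $1/\rho$ and $1/\eps$, and set
\[
I_p(t)=\int_0^t\mathfrak a(p^{t'})\,dt',\qquad \chi(p)=\int_0^\infty e^{-I_p(t)}\,dt .
\]
Then $0\le\chi\le\rho$, and along lines
\begin{equation}\label{ode}
Y_1\chi=\mathfrak a\chi-1 .
\end{equation}
With probability tending to one, $|F|+|\nabla F|\le\log(1/\eps)$ on the disc of radius $\eps^{-2}$. Steps 1 and 2 take place on this event.

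\emph{Step 1: $\chi$ varies slowly across lines.} Absorbing powers of $\log(1/\eps)$ into $\eps^{-\beta}$, we have for all $p=(x,\theta)$ and $q=(y,\theta+\alpha)$
\[
|\log\mathfrak a(p)-\log\mathfrak a(q)|\le\eps^{-2\beta}\big(|x-y|/\eps+|\alpha|\big).
\]
Suppose that $|x-y|\le C\sigma^2$ and $|\alpha|\le C\sigma$. The positions of $p^t$ and $q^t$ then differ by at most $C\sigma(\sigma+t)$, whence
\[
|\log I_p(t)-\log I_q(t)|\le C\eps^{-1-2\beta}\sigma(\sigma+t).
\]
The derivative of $e^{-I}$ with respect to $\log I$ has modulus $Ie^{-I}\le e^{-I/2}$, and both integrals are at least $t/\rho$. Therefore
\begin{equation}\label{across}
|\chi(p)-\chi(q)|\le C\eps^{-1-2\beta}\sigma\int_0^\infty(\sigma+t)e^{-t/2\rho}\,dt\le C\eps^{-1-2\beta}\rho^2\sigma=C\eps^{2\beta}\sigma .
\end{equation}

\emph{Step 2: connections avoid the set $\{\zeta>0\}$.} Let $p\in\Sigma\cap\K$ and $q\in\Sigma$ satisfy $w(p,q)>0$, and let $s=s(p,q)$, so that $|s|<\eps L$. The points $q$ and $p^s$ differ by $O(\sigma^2)$ in position and $O(\sigma)$ in angle. Since $p,q\in\Sigma$, the curve $X_{x/\eps,\theta}$ lies on $(0,\infty)$ at time $0$, and at time $s/\eps$ its distance from this half-line is at most
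\[
C(\sigma^2/\eps+\sigma)\log(1/\eps)<\eps^\beta .
\]
Every $t$ between $0$ and $s$ is within $\eps L/2$ of one of the two ends. Hence $\cl(p^t)<\eps^\beta$ and $\mathfrak a(p^t)=1/\rho$. By \eqref{ode} and \eqref{across},
\[
\chi(q)-\chi(p)+s=\frac1\rho\int_0^s\chi(p^t)\,dt+o(\sigma).
\]
If $d(o,p)<\sigma$, then $d(o,p^t)\le C_0\sigma$, and \eqref{across} applies to $p^t$ and $o^{s'}$ with $s'=s(o,p^t)$. As $Y_1\chi\ge-1$, we get $\chi(p^t)\le\chi(o^{C_0\sigma})+C\sigma$. By \eqref{domination}, with $\K'$ the $1$-neighborhood of $\K$,
\begin{equation}\label{energy}
\sigma^{-2}\iint_{\K\times\G}|\chi(q)-\chi(p)+s|^2\,dJ\le o(1)+C\int_{\K'}(\chi/\rho)^2\,dp .
\end{equation}

\emph{Step 3: $\chi/\rho$ is small.} Fix $p\in\K'$. The segment $\{p^t:0\le t\le\eps^\beta\rho\}$ contains at least $c\,\eps^{-1/2+3\beta}/\log(1/\eps)$ segments of length $\eps t_*$ separated by $\eps$. Call one of them a success if the corresponding piece of $X_{x/\eps,\theta}$ stays at distance at least $2\eps^\beta$ from $[0,\infty)$. These events are independent. Since $2\eps^\beta\le e^{-\beta\kappa t_*}$, Lemma \ref{gaps}(ii) shows that each has probability at least $c\,\eps^{1/2-5\beta}$. The number of successes therefore tends to infinity in probability, uniformly in $p$.

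As $t_*\ge L+1$, each success contains an interval of length $\eps$ on which $\mathfrak a=1/\eps$. Thus $I_p(\eps^\beta\rho)$ is at least the number of successes, and
\[
\chi(p)/\rho\le\eps^\beta+e^{-I_p(\eps^\beta\rho)}\to0\quad\text{in probability}.
\]
Since $\chi/\rho\le1$, the last integral in \eqref{energy} tends to zero in mean. This proves \eqref{corrector}, and Proposition \ref{criterion}(ii) applies.
\end{proof}

\subsection{The case of plane waves}

For the maps \eqref{planewaves}, the danger comes from resonant directions, along which a whole line may miss the sheet. Such a direction could act as a wall in the variable $\theta$. We shall see that this is prevented by the condition
\begin{equation}\label{cover}
\text{for every $\theta\in S^1$, some line with angle $\theta$ has a crossing.}
\end{equation}

\begin{lem}\label{pinwheel}
If the field \eqref{planewaves} has a pinwheel, then $e^{i\gamma}F$ satisfies \eqref{cover} for all but finitely many $\gamma\in S^1$.
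\end{lem}

\begin{proof}
Place the pinwheel at the origin, let $M=DF(0):\R^2\to\mathbb C$, and put $G(x)=\operatorname{Im}(\overline{Mx}\,F(x))$. We can write $G=x_1F_1+x_2F_2$, where $F_1,F_2$ are exponential sums. They are not both zero, because $M$ is invertible. By the linear independence of the functions $x_je^{ik\cdot x}$, the analytic function $G$ is not identically zero. Its first nonzero Taylor term shows that it vanishes on only finitely many straight lines through the origin.

Suppose that \eqref{cover} fails for $e^{i\gamma}F$ at $\theta$. Near the origin, the set where $e^{i\gamma-2i\theta}F\in(0,\infty)$ is a smooth arc issuing from $0$. It is everywhere tangent to $\tau_\theta$, so it is a segment. It follows that $e^{i\gamma-2i\theta}M\tau_\theta$ is real and that $G$ vanishes on $\R\tau_\theta$. This leaves finitely many $\theta$, and two values of $\gamma$ for each.
\end{proof}

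Let $\iota(x)=(k_j\cdot x)_j\in(S^1)^n$, and let $\mathbb T$ be the closure of $\iota(\R^2)$. The law of the phases is invariant under a common shift, and under the addition of any $\omega\in\mathbb T$. By the first invariance and Lemma \ref{pinwheel}, \eqref{cover} holds almost surely in Theorem \ref{waves}(i). By the second, we may fix a field $F$ and work with the field $F_\omega$ obtained by adding to its phases a Haar-distributed $\omega\in\mathbb T$. This random field is stationary.

\paragraph{\textbf{Equidistribution}}
The function $v(s)=\operatorname{Im}(e^{-2i\theta}F_\omega(x+s\tau_\theta))$ solves the equation $\prod_j(\partial_s^2+(k_j\cdot\tau_\theta)^2)v=0$. If $v$ has $2n$ zeros in an interval of length $c$, Rolle's theorem gives $\max|v^{(i)}|\le c^{2n-i}\max|v^{(2n)}|$ on that interval. For small $c$ the equation then forces $v=0$. The number of crossings on a segment of length $\eps$ is therefore bounded, and by \eqref{crofton}
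\begin{equation}\label{massbound}
\mu(B(o,4C_0\sigma))\le C\sigma^4 .
\end{equation}

Let $N_\theta(t)$ be the number of crossings on a segment with angle $\theta$ and length $\eps t$. Its mean is $t\nu(\theta)$, with $\nu$ bounded. A crossing persists under small changes of $\omega$, so $\nu>0$ under \eqref{cover}. For a single wave, $\nu(\theta)=|k_1\cdot\tau_\theta|/2\pi$ is positive almost everywhere. The flow $t\mapsto\omega+\iota(t\tau_\theta)$ is ergodic on $\mathbb T$ unless $\tau_\theta$ is orthogonal to a nonzero vector of $\sum_j\mathbb Zk_j$.

Take $h=2\pi/\lceil l/\sigma\rceil$ with $l$ fixed. By the ergodic theorem,
\[
e(\theta):=\frac\eps h\,\sup_{t\le2h/\eps}\mathbb E\,|N_\theta(t)-t\nu(\theta)|\longrightarrow0
\]
boundedly and almost everywhere. For a box $Q$ with arc $I$, \eqref{crofton} gives
\[
\mathbb E\,\Big|\frac{\mu(Q)}{|Q|}-\frac1h\int_I\nu\Big|\le\frac Ch\int_Ie+\frac{C\eps}h .
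\]
For $o=(x,\theta)$, a bounded number of boxes meet $B(o,10C_0\sigma)$. By the continuity of translations in $L^1(S^1)$, the maximum of $|\mu(Q)/|Q|-\nu(\theta)|$ over these boxes tends to zero in $L^1_{\rm loc}(do\otimes\mathbb P)$. So, for $\eta=1/l$, the expected measure of the irregular points in any compact set tends to zero. Letting $l\to\infty$ slowly enough proves equidistribution in both parts of Theorem \ref{waves}.

\paragraph{\textbf{Maps with pinwheels}}

\begin{proof}[Proof of Theorem \ref{waves}(i)]
By Proposition \ref{criterion}(i), it remains to prove $(\mathrm F_1)$ and $(\mathrm F_2)$. Let $u$ be admissible and satisfy \eqref{weak}.

Fix $\theta_0\in S^1$. By \eqref{cover} and the stability of crossings, there is a nonempty open set $\mathcal V\subseteq\mathbb T$ with the following property. If $q=(y,\theta')$ has $\theta'$ close to $\theta_0$ and $\omega+\iota(y/\eps)\in\mathcal V$, then $q^t$ is a crossing for some $t\in[0,\eps]$. On a given line, each crossing accounts in this way for a set of points $q$ of length at most $\eps$. By \eqref{crofton}, there is an open arc $I\ni\theta_0$ such that
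\begin{equation}\label{tubemass}
\mu(\Tu_p)\ge\big|\{q\in B(p,c_*\sigma/2):\ \omega+\iota(y/\eps)\in\mathcal V\}\big|\qquad\text{for }p\in\R^2\times I .
\end{equation}

\emph{Away from resonances.} Cover $S^1$ by finitely many such arcs. For each of them, choose a trigonometric polynomial on $\mathbb T$ which has positive mean and lies below $\one_{\mathcal V}$. Composed with $\iota$, these polynomials have finitely many nonzero frequencies in $\R^2$. Let $\mathcal Z$ be the finite set of angles for which $\tau_\theta$ is orthogonal to one of them, and let $\G'=\R^2\times(S^1\setminus\mathcal Z)$.

Since $\sigma/\eps\to\infty$, the averages of the polynomials along segments of length $c_*\sigma/4$ tend to their means, uniformly on compact subsets of $\G'$. Apply this to the segments starting in $B(p,c_*\sigma/4)$. Then \eqref{tubemass} gives $\mu(\Tu_p)\ge c\sigma^4$, and \eqref{massbound} gives $\Lambda\le C$, on every compact subset of $\G'$.

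By \eqref{lip} and \eqref{parts}, it follows that $\bar\Pi_j=a_jY_j\bar u$ on $\G'$. For $j=1$ this identity extends to $\G$, because cutoffs depending only on $\theta$ commute with $Y_1$. Moreover, summing \eqref{lip} along geodesics gives, for $\K\subset\G'$ and $\gamma$ near the identity element $0$,
\[
\int_\K|U(p\gamma)-U(p)|\,dp\le C\big(d(0,\gamma)+\sigma\big).
\]
By the Kolmogorov--Riesz criterion and the boundedness of $U$, we conclude that $U\to\bar u$ in $L^2_{\rm loc}(\G)$.

\emph{Across a resonance.} Let $\theta_0\in\mathcal Z$, with $\mathcal V$ and $I$ as in \eqref{tubemass}. Choose a nonempty open set $\mathcal V'$ and a neighborhood $\mathcal N$ of zero with $\mathcal V'+\mathcal N\subseteq\mathcal V$. Let $v\ge0$ be continuous on $\mathbb T$, supported in $\mathcal V'$ and of mean one. By Weyl's equidistribution theorem, $v_\eps(x)=v(\omega+\iota(x/\eps))$ tends to $1$ weakly$^*$.

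In any rectangle $\mathcal B$ centered at the origin, the points $y$ with $\iota(y/\eps)\in\mathcal N$ occupy a proportion at least $c$. To see this, cover $\mathbb T$ by $n_0$ Borel sets, each having its differences in $\mathcal N$. A subset of $\frac12\mathcal B$ of relative area at least $1/n_0$ is mapped into one of them. Subtracting one of its points from this subset proves the claim.

By \eqref{ballbox} and \eqref{tubemass}, we deduce that $\mu(\Tu_{(x,\theta)})\ge c\sigma^4$ for all $\theta\in I$, as soon as $v_\eps(x)>0$. We can thus sum \eqref{twopoint} along the fibers over such points $x$. For $\K\subset\R^2\times I$ and small $t$, this gives
\[
\int_\K v_\eps(x)\,|U(x,\theta+t)-U(x,\theta)|^2\,dx\,d\theta\le C(|t|+\sigma)^2 .
\]
Since $U$ converges strongly, $\int_\K|\bar u(x,\theta+t)-\bar u(x,\theta)|^2\le Ct^2$. Hence $Y_2\bar u$ is a locally square integrable function near $\{\theta=\theta_0\}$, and the identity $\bar\Pi_2=a_2Y_2\bar u$ extends from $\G'$ to $\G$.
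\end{proof}

\paragraph{\textbf{Stripes}}

\begin{proof}[Proof of Theorem \ref{waves}(ii)]
Here $\Sigma=\{2\theta=k_1\cdot x/\eps+\omega_1\bmod2\pi\}$. Write $\vartheta=k_1\cdot\tau_\theta$. If $B((x,\theta),\sigma)$ meets $\Sigma$, then by \eqref{ballbox}
\[
\dist\big(k_1\cdot x/\eps+\omega_1-2\theta,\ 2\pi\mathbb Z\big)\le CL(|\vartheta|+\sigma).
\]
For fixed $\theta$, the points $x$ of a compact set with this property have area at most $CL(|\vartheta|+\sigma)$.

Take $\phi\in C_c^\infty(\R^2)$ not identically zero, and let $f=\phi(x)\one_{\{\vartheta>0\}}$. Let $\tilde f=\phi(x)\zeta(\vartheta)$, where $\zeta$ is $0$ for $\vartheta\le\sigma^{1/2}$, is $1$ for $\vartheta\ge\sigma^{1/4}$, and is affine in $\log\vartheta$ in between. By \eqref{domination}, $\|\tilde f-Sf\|_{L^2(m)}\to0$ and
\[
\E(\tilde f)\le C+\frac{CL}{\log^2(1/\sigma)}\int_{\sigma^{1/2}/2}^{2\sigma^{1/4}}\frac{d\vartheta}{\vartheta}\le C+\frac{CL}{\log(1/\sigma)} .
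\]
This is bounded, because $L=O(\log(1/\eps))$ implies $\log(1/\sigma)\sim\log(1/\eps)$. The inequality $1-x^j\le j(1-x)$ on $[-1,1]$ then gives
\[
\big\langle\tilde f,(I-H^{\lfloor t/\sigma^2\rfloor})\tilde f\big\rangle_m\le t\,\E(\tilde f)\le Ct .
\]
If the propagation converged to $e^{t\Delta}$, we would obtain $\langle f,f-e^{t\Delta}f\rangle\le Ct$ for all $t>0$. Thus $f$ would belong to the form domain of $\Delta$, and $Y_2f$ to $L^2(\G)$. This is false, since $f$ jumps across $\{\vartheta=0\}$.
\end{proof}

\subsection{Discussion}

In all the cases considered, the sheet covers the space of positions and orientations uniformly in the limit, in the sense that $m\to dp$. The limiting propagations are nevertheless different. Uniform coverage of the feature space therefore does not determine the functional architecture. Within this model, the three layouts are strictly ordered by the range that the connections need. Any diverging range suffices for plane wave maps with pinwheels. Filtered noise requires a range of order $\log(1/\eps)$ hypercolumns, and for stripes a range of that order is not enough.

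The results are asymptotic, and they concern semigroups in $L^2$ rather than pointwise values of the kernels. The constant $1/(2\kappa)$ relies on the finite range of the thresholded kernel, and its proof uses the finite range of dependence of the map. We have not treated the sigmoidal activation also considered in \cite{msc}, Gaussian maps with slowly decaying correlations such as the monochromatic random wave, bounded values of $L$, or the critical window $L\sim L_c$.

\end{document}
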